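# Reconstruction of hidden graphs of known topology with fewer queries than edges

Claude

*Autonomous unpublished manuscript*

**Abstract** A hidden graph on $n$ vertices is known to be isomorphic to a given graph $H$ and must be found by asking whether sets of vertices induce an edge. The information lower bound is at most $n\lg n$ for every $H$, but the known general algorithms pay for every edge. We study the expected number of queries of randomized adaptive algorithms, with no restriction on running time. If $H$ is $d$-regular, has chromatic number $\chi$, and has no co-matching of size greater than $t\ge1$, we reconstruct it with $(t^2n+d\chi)\lg^{O(1)}n$ queries. The exponent of $t$ is optimal. Without regularity, and with $d$ the maximum degree, the same bound recovers the graph outside any fixed fraction of its vertices with probability $2/3$. Hence, in every hereditary class of bounded chromatic number, regular graphs need $\Theta(n^2)$ queries in the worst case if the class contains all crowns, and at most $n\lg^{O(1)}n$ otherwise. Finally, if $H$ is $d$-regular with $d\to\infty$, $d=O(\sqrt n)$ and codegrees $o(d)$, the optimal number of queries is $(1+o(1))n\lg n$.

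## 1 Introduction

**Graph reconstruction** Let $G$ be a hidden graph on $V=\{1,\dots,n\}$. For $S\subseteq V$, the query $Q(S)$ returns 1 (positive) if $S$ contains an edge of $G$, and 0 (negative) otherwise. The model arose in genome sequencing (Grebinski and Kucherov 1998). A graph with $m$ edges can be found with $O(m\lg n)$ adaptive queries (Angluin and Chen 2008). When $m$ is known, $m\lg(\binom n2/m)+O(m)$ queries suffice (Johann 2002).

**Known topology** Suppose that $G$ is a copy of a known graph $H$. The information lower bound is then
$$\beta(H)=\lg\frac{n!}{|\mathrm{Aut}\,H|}\le n\lg n .$$
Improving on Grebinski and Kucherov (1998) and Bouvel et al. (2005), Chang et al. (2011) attained the information bounds asymptotically for Hamiltonian cycles, matchings, stars and cliques. Alon and Asodi (2005) studied nonadaptive algorithms. Mande et al. (2025) treated matchings and half graphs when only pairs may be queried.

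We ask which topologies can be reconstructed with a nearly linear number of queries. When $m$ is much larger than $n\lg n$, most edges have to be inferred from the topology. We know of no earlier result that does this outside special families such as those above.

The obstruction turns out to be the following. A *co-matching* of size $k$ consists of distinct vertices $y_1,\dots,y_k,z_1,\dots,z_k$ such that $y_iz_j$ is an edge exactly when $i\ne j$. Nothing is required of the pairs $y_iy_j$ and $z_iz_j$. If all of these are non-edges, the vertices induce a *crown*, that is, $K_{k,k}$ minus a perfect matching. Let $t=t(H)$ be the largest size of a co-matching, with $t=1$ for complete graphs.

For example, $t<2r$ if $H$ has no $K_{r,r}$ subgraph, and $t\le2$ if $H$ is bipartite with no induced 6-cycle. Classes with bounded $t$ need not be small: there are $2^{\Omega(n^{3/2})}$ bipartite graphs without 4-cycles.

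**Overview of the paper** Our algorithms are adaptive and randomized. The cost is the expected number of queries on the worst hidden copy, and computation is free. Let $q(H)$ be the least cost of an algorithm that is always correct, so that $q(H)\ge\beta(H)$. Two graphs on $V$ are *$\varepsilon$-close* if they coincide after the deletion of some set of at most $\varepsilon n$ vertices. Let $q_\varepsilon(H)\le q(H)$ be the least cost of producing, with probability at least $2/3$, a graph $\varepsilon$-close to $G$.

In Sect. 2 we prove that
$$q(H)=O(t^2n\lg^{21}n+d\chi\lg^2n)$$
for every $d$-regular $H$ of chromatic number $\chi$. We prove a similar bound on $q_\varepsilon(H)$ for every graph. Lower bounds show that the exponent of $t$ cannot be reduced, that the second term cannot be dropped, and that the exact result fails without regularity. We deduce a dichotomy for hereditary classes of bounded chromatic number.

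In Sect. 3 we attain the information bound asymptotically for regular graphs with $d\to\infty$, $d=O(\sqrt n)$ and codegrees $o(d)$. Thus the incidence graph of a projective plane, with its $\Theta(n^{3/2})$ edges, has the same asymptotic cost as a Hamiltonian cycle.

**Notation** We write $\lg$ for $\log_2$ and put $L=\lceil2\lg n\rceil$. We may assume that $n$ is large and that $H$ has an edge. The number of edges, maximum degree and chromatic number of $H$ are $m$, $\Delta$ and $\chi$. Graphs on $V$ are identified with their edge sets, and $\nu$ is the matching number. Entropy $\mathrm{Ent}$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in bits.

After renaming $V$ at random, we may assume that $G$ comes from a uniformly random bijection $\varphi:V\to V(H)$, with $uv\in G$ exactly when $\varphi(u)\varphi(v)$ is an edge of $H$. We call $\varphi(v)$ the *label* of $v$. The *state* is the distribution of $\varphi$ given the answers so far.

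## 2 Reconstructing graphs without large co-matchings

We begin with three tools. The first leads to a state in which no short sequence of queries is informative.

A *scale* is one of the numbers $c=1,2,4,\dots,2^L$. For a given state put
$$\Phi_c=\min_X\Big(c\,\mathrm{Ent}(X)+\sum_{v\in V}\mathrm{Ent}(\varphi(v)\mid X)\Big),\qquad \Phi=\mathrm{Ent}(\varphi)+\sum_c\Phi_c,$$
where $X$ ranges over all functions of $\varphi$. Fix a minimizer $X_c$ for each scale. The algorithm does not know the value of $X_c$. Conditioning on a variable of small entropy in order to remove correlations is an idea of Montanari (2008) and Raghavendra and Tan (2012). We use it at all scales at once.

Let $0<\kappa<1/4$. A state is *$\kappa$-stable* if:

- **(S1)** every query has an answer of probability at least $1-\kappa$;
- **(S2)** for every scale $c$ and every finite decision tree of queries, with outcome $Z$ and expected number of queries $w$, we have $I(Z;X_c)\le\kappa w/c$.

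By conditioning on the coins, (S2) extends to the output of a randomized procedure.

**Algorithm 1** STABILIZE($\kappa$)

```
1: while the state is not κ-stable do
2:    Ask a query violating (S1), or run a tree violating (S2).
3:    Update the state and the minimizers X_c.
4: end while
```

When (S1) holds, the *likely graph* $G_0$ consists of the pairs that are edges with probability at least $1-\kappa$.

**Lemma 2.1**

(a) *All calls of STABILIZE($\kappa$) together use at most $nL^2/\kappa$ queries in expectation, even if other queries are asked between them.*

(b) *In every state, $\sum_v I(\varphi(u);\varphi(v)\mid X_c)\le cL$ for every vertex $u$ and scale $c$.*

(c) *Under (S1), $G_0$ has maximum degree at most $\Delta/(1-\kappa)$, and every independent set of $G_0$ is positive with probability at most $\kappa$.*

*Proof* (a) Taking $X$ constant gives $0\le\Phi\le(L+2)n\lg n\le nL^2$. After an outcome $Z$ is observed, the old minimizers are still admissible. Since conditioning does not increase entropy, the expected decrease of $\Phi$ is at least
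$$\mathrm{Ent}(Z)+\sum_c c\,I(Z;X_c)\ge0 .$$
In line 2 this is at least $\kappa$ times the expected number of queries. Summing over the iterations gives the bound. The loop terminates because each iteration has a nonconstant outcome and therefore shrinks the support.

(b) Comparing $X_c$ with $(X_c,\varphi(u))$ shows that the sum is at most $c\,\mathrm{Ent}(\varphi(u)\mid X_c)\le cL$.

(c) The expected degree of a vertex in $G$ is at least $1-\kappa$ times its degree in $G_0$. For the second claim use induction on the size of the set $S$; sizes at most two are immediate. If $|S|\ge3$, three proper subsets cover all its pairs. So $S$ is positive with probability at most $3\kappa<1-\kappa$, and hence at most $\kappa$ by (S1). ∎

The second tool tests for missing edges in such a way that no vertex accounts for many successful tests. It is a simplified form of the level tests of Kapralov et al. (2020), and we prove the version we need.

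Let $K$ be a known graph on $V$ of maximum degree at most $b$, where $2\le b\le2^L$. Put $J=\lceil\log_4b\rceil$ and $B=4^J\le4b$. Give each vertex $B$ slots, and place its $K$-edges in distinct slots. The procedure LEVEL($v,j$) runs TEST($v,1$), …, TEST($v,j$), stopping at the first failure, and returns the number of tests passed. Every call uses fresh coins.

**Algorithm 2** TEST($v,j$)

```
1: σ ← 0.
2: repeat 4^j times
3:    Choose a slot of v uniformly at random.
4:    if it holds a pair vw and Q({v,w}) = 0 then
5:       σ ← σ + 4^LEVEL(w, j−1).
6:    if σ ≥ 4^j/16 then Return FAIL.
7: Return PASS.
```

**Lemma 2.2** *For each $e\in K$ there is a randomized procedure with output $Y_e\in\{0,1\}$ such that the following hold for every fixed $G$. Put $D=K\setminus G$ and $x_e=\Pr(Y_e=1)$.*

(a) *We have $x_e=0$ for $e\notin D$, and $\sum_{e\ni v}x_e\le5L$ for every $v$.*

(b) *We have $\sum_e x_e\ge\nu(D)/(128L)$.*

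(c) *The procedure for $e$ uses at most $1+128bx_e$ queries in expectation.*

*Proof* We first show by induction that TEST($v,j$) uses at most $3\cdot4^j$ queries. By the induction hypothesis, a call of LEVEL($w,j-1$) returning $i$ uses at most $\min(16\cdot4^i,4^j)$ queries. Before the last such call we have $\sigma<4^j/16$, so the earlier calls use at most $4^j$ queries in total. The last call and the queries in line 4 each contribute at most $4^j$ more.

Let $\ell_v$, $v\in V$, be independent variables distributed as LEVEL($v,J$). The procedure for $e=vw$ first queries $e$, and outputs 0 if the answer is positive. Otherwise it runs TEST($v,j$) and TEST($w,j$) for $j=1,\dots,J$, stopping at the first failure. If both vertices passed exactly $i$ common levels, it outputs 1 with probability $4^i/B$. Thus
$$x_e=\mathbb E\,4^{\min(\ell_v,\ell_w)}/B\qquad(e=vw\in D).$$
The tests use at most $32\cdot4^i$ queries, which proves (c).

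For $0\le i\le J$ put $a_i(v)=B^{-1}\sum_{w:\,vw\in D}\mathbb E\,4^{\min(i,\ell_w)}$. Then $a_0(v)\le1$, $a_i(v)\le4a_{i-1}(v)$, and
$$x(v):=\sum_{e\ni v}x_e=\sum_{i=0}^J\Pr(\ell_v=i)\,a_i(v).$$
If TEST($v,j$) ran all its trials, $\sigma/4^j$ would be a sum of independent $[0,1]$-valued variables with total mean $a=a_{j-1}(v)$. By Markov's inequality the test fails with probability at most $16a$. Since $\exp(-\xi)\le1-\xi/2$ on $[0,1]$, it passes with probability at most $\exp(1/16-a/2)$. Moreover, $a\exp(1/16-a/2)\le1$.

The bound on passing gives $\Pr(\ell_v=i)a_i(v)\le4$ for $i\ge1$. So $x(v)\le1+4J$, which proves (a).

The bound on failing gives $\Pr(\ell_v=i)\le16a_i(v)$ for $i<J$. By the Cauchy–Schwarz inequality,
$$x(v)\ge\frac1{16}\sum_{i<J}\Pr(\ell_v=i)^2\ge\frac{\Pr(\ell_v<J)^2}{16J}.$$
For $vw\in D$, either one end has level below $J$ with probability at least $1/2$, or $x_{vw}\ge1/4$. In both cases $x(v)+x(w)\ge1/(64J)$. Summing over a maximum matching of $D$ proves (b). ∎

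The third tool supplies independent sets to be used as queries.

**Lemma 2.3** *Let $F$ be a graph on $V$ with chromatic number $k$ and maximum degree at most $\Delta_0$, where $\Delta_0\ge1$.*

(a) *For every set $P$ of non-edges, some independent set contains at least $|P|/(8\Delta_0k)$ pairs of $P$.*

(b) *There is a random independent set which, for every matching $M$ of non-edges, contains a pair of $M$ with probability at least $|M|/(32(\Delta_0k+n))$.*

*Proof* Choose a color class $A$ uniformly. Put each vertex into a set $R$ independently with probability $\rho\le1/(4\Delta_0)$. The vertices of $A\cup R$ with no neighbor in $R$ form an independent set. A non-edge $uw$ with $w\in A$ lies in this set if $u\in R$ and neither end has a neighbor in $R$. Given $A$, that event has probability at least $\rho/2$. Taking $\rho=1/(4\Delta_0)$ proves (a).

For (b), first refine the coloring to at most $2k$ classes of size at most $a=\lceil n/k\rceil$. Take $\rho=1/(4\Delta_0+2a)$. Designate one end $w$ of each pair in $M$, and let $M_A\le a$ be the number of designated ends in $A$. Any two of the corresponding events occur together with probability at most $\rho^2$. So at least one occurs with probability at least
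$$M_A\rho/2-M_A^2\rho^2/2\ge M_A\rho/4 .$$
Averaging over $A$ gives at least $|M|\rho/(8k)$, and $ak\le2n$. ∎

We now bring in the topology. Call two labels *linked* if they are equal or adjacent in $H$, and let $F_z$ be the set of labels not linked to $z$. The next lemma is the usual Helly-type consequence of excluding co-matchings (compare Fabiański et al. 2019).

**Lemma 2.4** *Any union of sets $F_z$ is already the union of at most $3t$ of them.*

*Proof* Take a minimal subfamily $F_{z_1},\dots,F_{z_k}$ with the same union, and choose $y_i$ lying in $F_{z_i}$ only. The $y_i$ are distinct, the $z_i$ are distinct, and $y_i$ is linked to $z_j$ exactly when $i\ne j$. Say that $i$ and $j$ conflict if $y_i=z_j$ or $y_j=z_i$. Each index conflicts with at most two others. Hence at least $k/3$ indices are pairwise free of conflicts, and they give a co-matching. ∎

The following lemma is the main step. It says that in a stable state a few vertices cover all false edges of $G_0$.

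**Lemma 2.5** *For $1/n\le\varepsilon\le1/4$ there is $\kappa_0(\varepsilon)=\Theta(\varepsilon^4/(t^2L^{11}))$ such that every $\kappa$-stable state with $\kappa\le\kappa_0(\varepsilon)$ satisfies*
$$\mathbb E\,\nu\big((G_0\setminus G)[U]\big)\le\varepsilon|U|\qquad\text{for all }U\subseteq V. \tag{1}$$
*Moreover, $G_0$ then has chromatic number at most $\chi L$.*

*Proof* For distributions $P,P'$ and an event $A$ we use
$$P(A)\le2P'(A)+\mathrm{KL}(P\|P'),\qquad P'(A)\le2P(A)+2\,\mathrm{KL}(P\|P'). \tag{2}$$
These follow from $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\lg\mathbb E_{P'}2^f$ with $f=\pm1_A$.

Put $\gamma=\varepsilon/(2L)$ and $\delta=\gamma/(2^{14}tL^2)$. Let $\lambda$ be the largest integer power of two not exceeding $\gamma\delta^2/(64L)$, and put
$$\kappa_0=\lambda\gamma/(2^{19}L^2).$$
Note that $\kappa\le\lambda\le\delta^2/32$. Suppose that (1) fails for $U$.

*Step 1: choosing a scale.* For each $\varphi$ fix a maximum matching of $(G_0\setminus G)[U]$, and let $p_e$ be the probability that it contains $e$. Then $p_e\le\kappa$, $\sum_{e\ni v}p_e\le1$, and $\sum_ep_e>\varepsilon|U|$. Pairs with $p_e\le n^{-2}$ contribute at most $\varepsilon|U|/2$. So for some $b\in\{2,4,\dots,2^L\}$, the graph
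$$K'=\{e:\ 1/b<p_e\le2/b\}\subseteq G_0[U]$$
has total $p$-weight at least $\gamma|U|$. Its maximum degree is at most $b$, and $b>1/\kappa\ge1/\lambda$. Therefore $c=\lambda b$ is a scale. Write $X=X_c$.

Let $K$ consist of the pairs $vw\in K'$ with
$$I(\varphi(v);\varphi(w)\mid X)\le\delta^2/32 .$$
By Lemma 2.1(b), at most $32cL/\delta^2$ pairs are discarded at each vertex. Their total weight is at most
$$\frac{|U|}2\cdot\frac{32cL}{\delta^2}\cdot\frac2b\le\frac{\gamma|U|}2 .$$
Hence $\mathbb E\,\nu(K\setminus G)\ge\gamma|U|/2$.

*Step 2: exceptional vertices.* Given the value of $X$, let $\mu_v$ be the conditional distribution of $\varphi(v)$. A label $z$ is *heavy for $v$* if $\mu_v(F_z)\le\delta$. Call $v$ *exceptional* if $\varphi(v)\in F_z$ for some $z$ heavy for $v$. By Lemma 2.4,
$$\Pr(v\text{ is exceptional})\le3t\delta. \tag{3}$$

For $e=vw\in K$, let $\pi_e$ be the probability that independent samples from $\mu_v$ and $\mu_w$ are not linked. This is a function of $X$. Apply the second inequality of (2) to the distribution of $(X,\varphi(v),\varphi(w))$ and its conditionally independent version. It gives $\mathbb E\pi_e\le2\kappa+\delta^2/16\le\delta^2/8$, and so
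$$\Pr(\pi_e>\delta^2)\le1/8. \tag{4}$$

We claim that *if $\pi_e\le\delta^2$ and neither end of $e$ is exceptional, then $e\in G$.* By Markov's inequality, the labels heavy for $v$ have $\mu_w$-measure at least $1-\delta$. Since $v$ is not exceptional, $\varphi(v)$ is linked to all of them. Thus $\varphi(v)$ is heavy for $w$. Since $w$ is not exceptional, $\varphi(w)$ is linked to $\varphi(v)$. The two labels are distinct, so they are adjacent.

*Step 3: using stability.* Apply Lemma 2.2 to $K$. From now on probabilities are over both $\varphi$ and the coins. Let $w_e$ be the expected number of queries used for $Y_e$, and put $\Sigma=\sum_{e\in K}\Pr(Y_e=1)$. Then
$$\frac{\gamma|U|}{256L}\le\Sigma\le\frac52L|U|,\qquad \sum_{e\in K}w_e\le\frac{b|U|}2+128b\Sigma\le321bL|U| .$$
By (S2), $I(Y_e;X)\le\kappa w_e/c$. Apply the first inequality of (2) to the distribution of $(Y_e,X)$ and the product of its marginals. With (4), this gives
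$$\Pr(Y_e=1,\ \pi_e>\delta^2)\le\tfrac14\Pr(Y_e=1)+\kappa w_e/c .$$
If instead $Y_e=1$ and $\pi_e\le\delta^2$, then $e\notin G$, so $e$ has an exceptional end. Being exceptional depends only on $\varphi$, and Lemma 2.2(a) holds for every $\varphi$. By (3), the probabilities of these events therefore sum to at most $15t\delta L|U|$. Consequently
$$\frac{3\gamma|U|}{1024L}\le\frac34\Sigma\le15t\delta L|U|+\frac{321\kappa L|U|}{\lambda}\le\frac{2\gamma|U|}{1024L}.$$
This contradiction proves (1).

Finally, by (1), every $U$ admits a possible $G$ for which $(G_0\setminus G)[U]$ has matching number at most $|U|/4$. Deleting the vertices of a maximum matching leaves at least half of $U$. On the remaining set $G_0$ is a subgraph of $G$, and so is $\chi$-colorable. Repeating on the uncolored vertices with new colors finishes within $L$ rounds. ∎

We can now prove the two upper bounds of this section.

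**Theorem 2.6** *For every graph $H$ and every $0<\varepsilon\le1$,*
$$q_\varepsilon(H)=O\big(\varepsilon^{-4}t^2n\lg^{13}n+\varepsilon^{-1}\Delta\chi\lg^3n\big).$$

*Proof* Put $\eta=\varepsilon/12$. If $\eta<1/n$, query all pairs. Otherwise run STABILIZE with
$$\kappa=\min\Big\{\kappa_0(\eta),\ \frac{\eta n}{32(2\Delta\chi L+n)}\Big\}$$
and output $G_0$. Lemma 2.1(a) gives the cost.

By Lemma 2.5, $\mathbb E\,\nu(G_0\setminus G)\le\eta n$. Next take the random independent set of Lemma 2.3(b) in $G_0$, with $\Delta_0=2\Delta$. It is positive with probability at least $\mathbb E\,\nu(G\setminus G_0)/(32(2\Delta\chi L+n))$. By Lemma 2.1(c), that probability is at most $\kappa$. Hence $\mathbb E\,\nu(G\setminus G_0)\le\eta n$.

The vertices of maximum matchings in $G_0\setminus G$ and $G\setminus G_0$ cover all errors. Their expected number is at most $\varepsilon n/3$, and Markov's inequality completes the proof. ∎

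For a regular graph, the degrees tell us how many false candidates remain at each vertex. This allows us to remove every error.

**Theorem 2.7** *For every $d$-regular graph $H$,*
$$q(H)=O\big(t^2n\lg^{21}n+d\chi\lg^2n\big).$$

*Proof* In any state, let $C$ be the set of pairs that are edges with positive probability. Put
$$r=|C|-m,\qquad r(v)=\deg_C(v)-d .$$
Then $\sum_vr(v)=2r$. The number $r$ never increases, and $G=C$ once $r=0$. Let $\varepsilon=1/(200L^2)$ and $\kappa=\kappa_0(\varepsilon)$. We claim that every $\kappa$-stable state satisfies
$$|C\setminus G_0|\ge r/2. \tag{5}$$

Suppose not. For every possible $G$, the graph $D=G_0\setminus G$ then has more than $r/2$ edges. Since $D\subseteq C\setminus G$, its degree at $v$ is at most $r(v)$. Put
$$U_i=\{v:2^i\le r(v)<2^{i+1}\},$$
so that $|U_i|\le2r/2^i$. There are $i\ge j$ such that the expected number of $D$-edges between $U_i$ and $U_j$ (inside $U_i$ if $i=j$) is at least $r/(2L^2)$. We consider only these edges.

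Independently of $\varphi$, form $U$ by taking all of $U_i$ and each vertex of $U_j$ with probability $2^{j-i}$. Then $\mathbb E|U|\le4r/2^i$. Mark each of our edges inside $U$ independently with probability $2^{-j}/8$.

A given edge lies in $U$ and is marked with probability $2^{-i}/8$. Conditional on this, the expected number of other marked edges at each of its ends is at most $1/4$. So it is an isolated marked edge with conditional probability at least $1/2$. It follows that
$$\mathbb E\,\nu(D[U])\ge\frac{r}{32L^22^i}>\varepsilon\,\mathbb E|U| .$$
This contradicts (1) and proves (5).

The algorithm repeats two steps until $r=0$. It first calls STABILIZE($\kappa$). It then queries an independent set of $G_0$ containing at least $r/(32d\chi L)$ pairs of $C$. Such a set exists by (5) and Lemmas 2.3(a) and 2.5.

By Lemma 2.1(c), the answer is negative with probability at least $3/4$, and then all those pairs leave $C$. Since $r\le n^2$, we reach $r=0$ after $O(d\chi L^2)$ negative answers. The calls of STABILIZE cost at most $nL^2/\kappa=O(t^2nL^{21})$ queries in expectation. ∎

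We turn to lower bounds. For exact reconstruction, parts (a) and (c) below are essentially the lower bound for matchings under pair queries (Mande et al. 2025).

**Theorem 2.8**

(a) *The crown on $n$ vertices has $q_{1/8}(H)=\Omega(n^2)$.*

(b) *For large $k$ and every prime $p\ge k$, there is a regular bipartite $H$ on $n=2k^2p$ vertices with $t\le k+3$ and $q_{1/8}(H)=\Omega(k^2n)$.*

(c) *Two cliques of order $n/2$ joined by a perfect matching form a regular graph with $t\le4$ and $q_{1/8}(H)=\Omega(n^2)$.*

(d) *The incidence graph of the projective plane over $\mathbb F_p$, with one edge deleted, is bipartite and has $t\le3$ and $q(H)=\Omega(n^{3/2})$.*

*Proof* For (b), let $F$ be bipartite with two copies of $\{0,\dots,k-1\}\times\mathbb F_p$ as its sides. Join $(i,x)$ to $(j,y)$ when $y=x+ij$. This graph is $k$-regular and has no 4-cycle. Replace each vertex by a class of $k$ vertices and each edge by a complete bipartite graph, obtaining $G^*$.

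In each class, independently, assign the $k$ vertices to the $k$ incident edges of $F$ by a uniform bijection. The two vertices assigned to an edge of $F$ form a pair, and these pairs form a perfect matching $M$. All graphs $G^*\setminus M$ are isomorphic and regular. Let $H$ be one of them.

In a co-matching of $H$ of size at least three, all $y_i$ lie on the same side. The indices for which the classes of $y_i$ and $z_i$ are nonadjacent in $F$ give a co-matching in $F$, so there are at most three of them. For the other indices, every class containing a $y_i$ is adjacent to every class containing a $z_j$. As $F$ has no 4-cycle, one side lies in a single class. Thus $t\le k+3$.

In (c), $y_i$ and $z_i$ must lie in different cliques. Each vertex has only one neighbor in the other clique, so each clique contains at most two of the $y_i$. Thus $t\le4$.

In each of (a)–(c), take the hidden graph to be the symmetric difference of a known graph $G^*$ and a random perfect matching $M$. In (a) and (c), $M$ is uniform between two known halves. A uniform bijection on $k$ points takes $j$ prescribed values with probability at most $(k-j)!/k!\le(3/k)^j$. So any $j$ given pairs lie in $M$ with probability at most $\rho^j$, where $\rho=6/n$ in (a) and (c), and $\rho=9/k^2$ in (b).

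A *probe* asks whether a new pair belongs to $M$, and is a hit or a miss. Each query can be simulated by probes with at most one miss. In (a) and (b), examine the $G^*$-edges in the queried set until one is found to be present. In (c), only a pair with one vertex in each clique can have an unknown answer.

Suppose that an algorithm of cost $w$ produces a $1/8$-close graph with probability at least $2/3$. Stop it after $6w$ queries, and fix its coins so that it succeeds with probability at least $1/2$. Choose a possible matching $M'$ whose graph is $1/8$-close to the output, if there is one, and probe its pairs. On success, $|M\cap M'|\ge n/4$.

We thus obtain $j=\lceil n/4\rceil$ hits within $N=\lfloor6w\rfloor+n$ probes, with probability at least $1/2$. The positions of the first $j$ hits determine the pairs that were hit. Hence
$$1/2\le\binom Nj\rho^j\le(3N\rho/j)^j .$$
This gives $6w+n\ge n/(24\rho)$, which proves (a)–(c).

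In (d) there is no 4-cycle, so $t\le3$. The full incidence graph is edge-transitive and has $\Theta(n^{3/2})$ edges. Reveal it and delete a uniformly random edge. A query is informative only if it contains exactly one edge of the full graph. So the deleted edge has to be sought one edge at a time. ∎

Taking $p\le2k$ in (b) shows that the exponent of $t$ in Theorems 2.6 and 2.7 is optimal, even allowing powers of $\lg n$. By (c), their second terms cannot be dropped. By (d), Theorem 2.7 can fail when just two vertices have a different degree.

Recall that a class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

**Theorem 2.9** *Let $\mathcal X$ be a hereditary class of bounded chromatic number.*

(a) *If $\mathcal X$ omits some crown, then $q(H)=O(n\lg^{21}n)$ for every regular $H\in\mathcal X$, and $q_\varepsilon(H)=O(\varepsilon^{-4}n\lg^{13}n)$ for every $H\in\mathcal X$. The constants depend only on $\mathcal X$.*

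(b) *Otherwise, for every large even $n$, some regular $H\in\mathcal X$ of order $n$ has both $q(H)$ and $q_{1/8}(H)$ equal to $\Theta(n^2)$.*

*Proof* Properly color $H$. A co-matching of size $k\chi^2$ has $k$ indices with the same ordered pair of colors, and these induce a crown. So $t$ is bounded in case (a), and Theorems 2.6 and 2.7 apply. Case (b) follows from Theorem 2.8(a). ∎

## 3 Reconstructing regular graphs with small codegrees

The *codegree* of two vertices is their number of common neighbors. When codegrees are small, a few neighbors of a vertex usually determine its label. We find those neighbors with a subroutine that wastes almost no information.

Let $A=\{u_1<\dots<u_a\}$ be known to be independent, and let $v\notin A$. The subroutine FIND-FIRST-NEIGHBOR($v,A$) returns the least $i$ with $vu_i\in G$, or $a+1$ if there is none. The query $\{v,u_1,\dots,u_j\}$ tells whether this value is at most $j$.

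Gilbert and Moore (1959) showed that a random element of a finite ordered set can be found by such comparisons with expected cost at most its entropy plus 2. We use their search tree for the current state. Weighted searches are combined in a similar way in the sorting algorithm of Fredman (1976).

**Lemma 3.1** *A deterministic procedure that makes $N$ calls of FIND-FIRST-NEIGHBOR in expectation, and no other queries, uses at most $\beta(H)+2N$ queries in expectation.*

*Proof* By the chain rule, the expected sum of the conditional entropies of the returned values is the entropy of their sequence. That sequence is a function of $G$, and $\mathrm{Ent}(G)=\beta(H)$. ∎

We also need a theorem of Alon et al. (1999). If a graph has maximum degree at most $d$ and every neighborhood spans at most $d^2/f$ edges, where $2\le f\le d^2$, then its chromatic number is $O(d/\lg f)$.

**Theorem 3.2** *Let $H$ be $d$-regular with all codegrees at most $s$, where $1\le s\le d/12$. Then*
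$$\beta(H)\le q(H)\le\beta(H)+O\Big(\frac{(n+d^2)\lg n}{\lg(d/s)}\Big).$$
*If $d=O(\sqrt n)$ and $d/s\to\infty$, then $q(H)=(1+o(1))\,n\lg n$.*

*Proof* If $d>n/100$, querying all pairs meets the bound. Otherwise put
$$b=\Big\lfloor\frac n{100d}\Big\rfloor\ge\frac n{200d},\qquad k=1+\Big\lceil\frac{2\lg d}{\lg(d/(6s))}\Big\rceil=O\Big(\frac{\lg d}{\lg(d/s)}\Big).$$

*Stage 1.* Divide the first $bd$ vertices into consecutive blocks $B_1,\dots,B_d$ of size $b$. Find a maximal independent set $A_i$ in each block greedily, with one call per vertex. Then, for each $v\in V$, call FIND-FIRST-NEIGHBOR($v,A_i$) on the blocks wholly preceding $v$, in order. Stop when $k$ neighbors have been found or these blocks are exhausted.

Fix $v$, condition on $\varphi(v)=y$, and expose the labels of the preceding blocks one block at a time. At least $0.98n$ labels always remain unused. Call the history *bad* once more than $d/2$ neighbors of $y$ have been used. The blocks occupy at most a $1/64$ fraction of $V\setminus\{v\}$, so this ever happens with probability at most $2^d64^{-d/2}=4^{-d}$.

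Suppose that the history is not bad. The next call finds a neighbor if some $u$ in the block has a label adjacent to $y$, and no other label in the block is adjacent to $y$ or to $\varphi(u)$. These events are disjoint for different $u$. So the call succeeds with probability at least
$$b\cdot\frac d{2n}\Big(1-\frac{2db}{0.98n}\Big)\ge\frac1{500}.$$
Any particular label appears in the block with probability at most $b/(0.98n)\le1/(98d)$. Given success, it is therefore the label found with probability at most $6/d$.

For the analysis, once the history is bad or the blocks run out, continue with artificial trials. Each succeeds with probability $1/500$ and returns a uniform neighbor of $y$. The time of the $k$th success is then stochastically dominated by a negative binomial variable $T$ with mean $500k$. The expected number of real calls for $v$ is at most $500k+d4^{-d}$. By Lemma 3.1, Stage 1 costs at most $\beta(H)+O(kn)$.

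Call $v$ *determined* if $k$ neighbors were found and their labels have exactly one common neighbor in $H$. This can fail in three ways.

- The history becomes bad. This has probability at most $4^{-d}\le1/d$.
- The blocks run out before the $k$th success. The expected number of such vertices is at most $b\sum_{i\ge0}\Pr(T>i)+n\Pr(T>d)=O(kn/d)$.
- Some $y'\ne y$ is adjacent to all $k$ labels. The first label leaves at most $d$ choices of $y'$. Each survives a further success with probability at most $6s/d$. So this has probability at most $d(6s/d)^{k-1}\le1/d$.

Thus $O(kn/d)$ vertices are undetermined in expectation. Let $Z$ be the record of Stage 1. Given $Z$ and the labels preceding $v$, we know whether $v$ is determined, and if so we know its label. The chain rule gives
$$\mathrm{Ent}(\varphi\mid Z)=O(kn\lg n/d). \tag{6}$$

*Stage 2.* Put $\kappa=1/(d+2)$, and define $C$ and $r$ as in Theorem 2.7. Until $r=0$, ask queries of the following two kinds.

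If some query violates (S1), ask it. This lowers the entropy of $\varphi$ by at least $\kappa\lg(1/\kappa)$ in expectation. By (6), the expected number of such queries is
$$O(kn\lg n/\lg d)=O(n\lg n/\lg(d/s)).$$

Otherwise (S1) holds. The degrees of $G_0$ are at most $d/(1-\kappa)<d+1$, and hence at most $d$. Therefore $|G_0|\le m$ and $|C\setminus G_0|\ge r$. Each path of length two in $G_0$ lies in $G$ with probability at least $1-2\kappa$, so the codegrees of $G_0$ are at most $2s$. Every neighborhood in $G_0$ thus spans at most $ds$ edges, and $G_0$ has chromatic number $O(d/\lg(d/s))$.

By Lemma 2.3(a), some independent set of $G_0$ contains $\Omega(r\lg(d/s)/d^2)$ pairs of $C$. Query it. By Lemma 2.1(c), it is negative with probability at least $3/4$, and then these pairs leave $C$. So the expected number of queries of this kind is $O(d^2\lg n/\lg(d/s))$. Adding the costs proves the upper bound.

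Finally, $Z$ is a function of $G$. By (6),
$$\lg|\mathrm{Aut}\,H|=\mathrm{Ent}(\varphi\mid G)=O(kn\lg n/d).$$
This is $o(n\lg n)$ when $d\to\infty$, and then $\beta(H)=(1-o(1))n\lg n$. ∎

For example, a $d$-regular graph without 4-cycles has $s=1$ and $d(d-1)\le n-1$. Every such graph with $d\to\infty$ therefore costs $(1+o(1))n\lg n$ queries. So do hypercubes, for which $s=2$. For the projective plane over $\mathbb F_p$, Theorem 2.8(d) shows that deleting a single edge of the incidence graph raises the cost from $(1+o(1))n\lg n$ to $\Omega(n^{3/2})$.

## 4 Concluding remarks

In hereditary classes of bounded chromatic number, crowns are the only obstruction to nearly linear reconstruction. This holds for exact reconstruction of regular graphs, and for reconstruction of all graphs outside a small fraction of the vertices. The dichotomy concerns the worst graph in a class, and does not determine $q(H)$ for each individual $H$.

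We have not optimized the powers of $\lg n$ in Sect. 2, and we do not know whether $O(n\lg n)$ queries suffice in Theorem 2.9(a). Our algorithms work with the full distribution of $\varphi$ and are analyzed in expectation. Deterministic worst-case versions and polynomial-time versions remain open. It would also be interesting to know whether bounded clique number can replace bounded chromatic number in the statement about $q_\varepsilon$.
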